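# A Short Proof of the Tight Bounds for Sparse Recovery with Partial Support Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse recovery with partial support knowledge (SRPSK), a vector $x\in\mathbb R^n$ is sketched as $Ax$, and a set $S$ of $s$ coordinates is then revealed. The task is to approximate $x$ in $\ell_2$ within a factor $1+\epsilon$ of the best $k$-sparse vector supported on $S$. Do Ba and Indyk showed that $O((k/\epsilon)\log(s/k))$ measurements suffice, with a sparse matrix and a fast decoder, and that this is optimal for $s=O(\epsilon n/\log(n/\epsilon))$.

We give short, self-contained proofs of both bounds. The decoder estimates each coordinate by the point nearest to zero in a confidence interval. The lower bound comes from translating a Gaussian and applying Jensen's inequality. The column sparsity, the running time and the range of the lower bound all improve slightly.

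## 1 Introduction

A linear sketch represents $x\in\mathbb R^n$ by $Ax$, where $A$ is a random matrix with few rows. Sparse recovery asks for an approximation of $x$, computed from the sketch, that is nearly as good as keeping its $k$ largest coordinates. For the $\ell_2$ norm and factor $1+\epsilon$, Gilbert, Li, Porat and Strauss [8] achieved $O((k/\epsilon)\log(n/k))$ rows. This is optimal unless $\epsilon$ is very small [12]. If the decoder is told which $k$ coordinates to estimate, $O(k/\epsilon)$ rows are enough [11].

Do Ba and Indyk [4] introduced SRPSK, which lies between these two problems. The decoder receives a set $S$ of size $s$, unknown when $A$ was drawn, and must find $\hat x$ with

$$\|x-\hat x\|_2^2\le(1+\epsilon)\min_{\substack{k\text{-sparse }x'\\ \operatorname{supp}(x')\subseteq S}}\|x-x'\|_2^2\ .\tag{1}$$

**Results** We reprove the main result of [4], namely its Theorems 4 and 9, with the following parameters.

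| | Do Ba and Indyk | Thms. 1 and 4 below |
|---|---|---|
| Rows | $O((k/\epsilon)\log(s/k))$ | the same |
| Non-zeros per column | $O(\log^2k\log(s/k))$, expected | $O(\log k\log s)$, always |
| Recovery time | $O(s\log^2k+(k/\epsilon)\log^{O(1)}s)$ | $O(s\log k+(k/\epsilon)\log k\log s)$ |
| Matching lower bound for | $s=O(\epsilon n/\log(n/\epsilon))$ | $s=O(\epsilon n)$ |

Logarithms are understood to be at least 1, so $\log s=O(\log k\log(s/k))$ and each entry on the right implies the one on its left. We do not treat the separate $\ell_1$ statements of [4].

The lower bound concerns outputs supported on $S$. The formal definition in [4] omits this condition, but the lower-bound argument there uses it explicitly. The appendix shows that the bound is false without it.

**Motivation** The upper bound in [4] is a reduction to noisy sparse recovery, applied to a version of [8] with a modified coding layer. Checking it requires the analysis of [8] as well. Later schemes for ordinary sparse recovery also have several components. Nakos and Song [10] combine tail estimation, identification, pruning and set query. Fischer and Nakos [7] use tail estimation and hypergraph peeling, with $O((k/\epsilon)\log n)$ rows.

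The most direct earlier route that we know runs the loop of [8] with Count-Sketch medians [2], keeps the $O(k)$ largest estimates, and applies an exchange argument as in [12]. This gives the right number of rows. However, it reads $\Omega(\log(s/k))$ buckets for every element of $S$, so it misses the time bound of [4] when $k$ is small.

The lower bound in [4] uses error-correcting codes, augmented indexing and a rounding lemma. The Gaussian lower bounds for ordinary sparse recovery [1, 12] use a packing, Fano's inequality and a bound on mutual information. Duchi and Wainwright [6] showed how to dispense with the packing.

The proofs below need only the inequalities of Markov, Chebyshev, Hoeffding and Jensen.

**Our techniques** For the *upper bound* we keep the hash tables of [2] and the geometrically shrinking rounds of [8], and change the estimator. Each table casts a vote for the value of a coordinate. We take the interval spanned by the middle 80% of the votes and return its point nearest to zero.

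The votes are symmetric about the true value, so the interval almost always contains that value. When it does, subtracting the estimate cannot make the coordinate larger. We can therefore update *every* coordinate of $S$, with no need to identify the large ones, rank estimates or measure the noise. For most coordinates the interval contains zero after a constant number of votes, and stopping there gives the running time.

The estimator combines known ideas. Such intervals for a median are classical [13], and moving toward zero within a confidence interval is the principle behind soft thresholding [5]. The symmetry of the votes is exploited in [9]. That small coordinates receive votes of both signs is the basis of the sign-alignment estimator of [3], whose Lemma 3.1 is close to our Lem. 2(b). We have not seen this combination used for sparse recovery.

For the *lower bound* we plant $k$ spikes in Gaussian noise, as Price and Woodruff do [12]. As in [6], we count correctly guessed spikes instead of decoding a code word. We compare this count with its value on pure noise. The comparison is an instance of the standard Donsker–Varadhan change of measure, and we derive it in one line.

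## 2 Preliminaries

Let $1\le k\le s\le n$ and $0<\epsilon<1$. Norms are Euclidean, $\log$ has base 2, and
$$L=k\log(2s/k)\ .$$
For $H\subseteq[n]$, the vector $v_H$ agrees with $v$ on $H$ and vanishes on the complement $\bar H$. Given $S$ and a real $\kappa>0$, put
$$\operatorname{err}_\kappa(v)=\min\{\|v_{\bar H}\|^2: H\subseteq S,\ |H|\le\kappa\}\ .$$
The minimum in (1) is $\operatorname{err}_k(x)$, and $\operatorname{err}_\kappa(v)=\|v\|^2$ when $\kappa<1$.

A *solution* to SRPSK is a random $m\times n$ matrix $A$ together with algorithms $\mathcal R_S$, which know $A$. For every $x$ and every $S$ of size $s$, the output $\hat x=\mathcal R_S(Ax)$ must satisfy (1) with probability at least $3/4$. The solution is *confined* if its output is supported on $S$. As in [4], the output need not be $k$-sparse.

Guarantee (1) implies the version with unsquared norms, which in turn implies (1) with $3\epsilon$. Our lower bound does not use $\epsilon<1$, so both theorems apply to either version.

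As in [4], we allow fully independent random choices. Arithmetic operations and accesses to the stored non-zeros of $A$ take unit time, and the output is an array indexed by $S$.

## 3 Lower bounds

**Theorem 1.** *Every confined solution to SRPSK has $m=\Omega\big(L/(\epsilon+s/n)\big)$. In particular, $m=\Omega((k/\epsilon)\log(2s/k))$ when $s=O(\epsilon n)$.*

*Proof.* Put $q=\lfloor s/k\rfloor$ and $Q=2q$. Draw a uniformly random sequence of $s$ distinct indices, let $S$ be their set, and cut the first $kq$ of them into $k$ groups of size $q$. For each group $G$ independently, choose one of the $Q$ vectors $\pm e_i$, $i\in G$, uniformly at random. Let $\theta$ be the sum of the chosen vectors. By symmetry, $\mathbb E[\theta\theta^T]=(k/n)I$. The signal is
$$x=a\theta+g,\qquad a^2=1000D/k,\qquad D=4s+2\epsilon n\ ,$$
where $g$ is an independent standard Gaussian vector in $\mathbb R^n$. All these choices are independent of $A$ and of any coins of the decoder.

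For $y\in\mathbb R^n$, compute $\mathcal R_S(Ay)$ and round its restriction to each group $G$ to the nearest of the $Q$ candidates $\pm ae_i$, $i\in G$, breaking ties by a fixed rule. Let $X(y)$ be the number of groups on which the result agrees with $a\theta$.

*On the signal, most groups are right.* Let $w=a\theta-\mathcal R_S(Ax)$, which is supported on $S$. Since $\operatorname{err}_k(x)\le\|g\|^2$, guarantee (1) gives $\|w+g\|^2\le(1+\epsilon)\|g\|^2$. Subtracting $\|g_{\bar S}\|^2$ gives $\|w+g_S\|^2\le\|g_S\|^2+\epsilon\|g\|^2$, and hence
$$\|w\|^2\le2\|w+g_S\|^2+2\|g_S\|^2\le4\|g_S\|^2+2\epsilon\|g\|^2\ .\tag{2}$$
The right side has mean $D$. By Markov's inequality, $\|w\|^2\le20D=a^2k/50$ with probability at least $3/4-1/20=0.7$. Distinct candidates are at least $\sqrt2\,a$ apart, so each wrong group contributes at least $a^2/2$ to $\|w\|^2$. On this event at most $k/25$ groups are wrong, and so
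$$\mathbb E[X(x)]\ge0.7\cdot0.96\,k\ge2k/3\ .\tag{3}$$

*On pure noise, the decoder can only guess.* Given $S$ and the groups, $\mathcal R_S(Ag)$ is independent of $\theta$. Thus $X(g)$ is binomial with parameters $k$ and $1/Q$, and
$$\mathbb E\big[Q^{X(g)}\big]=(2-1/Q)^k\le Q^{3k/5}\ .\tag{4}$$
The inequality holds for $Q=2$ because $1.5^5<8$, and for $Q\ge4$ because $4^{3/5}>2$.

*The two cases differ by a short translation.* Let $P$ be the orthogonal projection onto the row space of $A$, and let $\mu=aP\theta$. Then $A(g+\mu)=Ax$, so $X(g+\mu)=X(x)$. Also
$$\mathbb E\|\mu\|^2=a^2(k/n)\,\mathbb E[\operatorname{tr}P]\le1000Dm/n\ .$$
Fix everything except $g$, and substitute $g+\mu$ for $g$ in the Gaussian integral. Averaging over the remaining choices and applying Jensen's inequality, we get
$$\mathbb E\big[Q^{X(g)}\big]=\mathbb E\big[Q^{X(x)}e^{-\langle\mu,g\rangle-\|\mu\|^2/2}\big]\ge Q^{\mathbb E[X(x)]}\,e^{-500Dm/n}\ ,\tag{5}$$
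since $\mathbb E\langle\mu,g\rangle=0$.

Together, (3), (4) and (5) give $500Dm/n\ge(k/15)\ln Q$. As $Q^2\ge2s/k$, the theorem follows. □

## 4 Upper bounds

A *table of width $B$* is a $B\times n$ matrix whose $i$th column is $\sigma_ie_{h(i)}$. The buckets $h(i)\in[B]$ and signs $\sigma_i\in\{\pm1\}$ are all uniform and independent. When the table is applied to a vector $v$, its *vote* for coordinate $i$ is $\sigma_i$ times measurement number $h(i)$, that is,
$$u=v_i+\sum_{l\ne i:\ h(l)=h(i)}\sigma_i\sigma_lv_l\ .\tag{6}$$

Take $10r$ independent tables and fix $i$. For $1\le t\le r$, let $I_t$ be the closed interval from the $t$th smallest to the $t$th largest of the first $10t$ votes for $i$. Thus $c\in I_t$ exactly when at least $t$ of these votes are $\le c$ and at least $t$ are $\ge c$.

> **The estimate $z$.** For each $i\in S$, examine $I_1,\dots,I_r$ in order. If one of them contains $0$, stop and set $z_i=0$. Otherwise let $z_i$ be the point of $I_r$ nearest to $0$. Outside $S$, set $z_i=0$.

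Call $i$ *light* if it is not among the $2B$ coordinates of $v$ of largest magnitude, with ties broken by index.

**Lemma 2.** *For every $v$, $i$ and $t\le r$:*

*(a) $\Pr[v_i\notin I_t]\le2e^{-t/5}$;*

*(b) if $i$ is light, then $\Pr[0\notin I_t]\le2e^{-t/5}$.*

*Proof.* Suppose that a vote $u$ satisfies $\Pr[u\ge c]\ge1/5$ and $\Pr[u\le c]\ge1/5$. Among $10t$ votes, each of these events occurs at least $2t$ times in expectation. By Hoeffding's inequality, each occurs fewer than $t$ times with probability at most $e^{-2t^2/(10t)}$. Hence $\Pr[c\notin I_t]\le2e^{-t/5}$.

For (a), take $c=v_i$ and note that (6) is symmetric about $v_i$.

For (b), take $c=0$. With probability $1-(1-1/B)^{2B}\ge4/5$, the bucket of $i$ contains one of the $2B$ largest coordinates, say $l$. Condition on such an $h$ and on $\sigma_i$. Since $|v_l|\ge|v_i|$, we have $v_i+\sigma_i\sigma_lv_l\ge0$ with probability at least $1/2$. The rest of (6) is symmetric and independent of $\sigma_l$. Therefore $\Pr[u\ge0]\ge\frac45\cdot\frac12\cdot\frac12=\frac15$, and likewise $\Pr[u\le0]\ge\frac15$. □

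Subtracting $z$ divides the number of coordinates still to be recovered by eight:

**Lemma 3.** *Let $1\le\kappa\le s$ and $0<\delta<1$, and take*
$$B=\lceil2000\kappa/(\epsilon\delta^2)\rceil,\qquad r=\lceil5\ln(32s/(\delta\kappa))\rceil\ .$$
*For every $v$ and $S$, with probability at least $1-\delta$,*
$$\operatorname{err}_{\kappa/8}(v-z)\le(1+\epsilon\delta)\operatorname{err}_\kappa(v)\ .\tag{7}$$
*In expectation, $z$ has $O(B)$ non-zeros and is computed in $O(s+Br)$ time.*

*Proof.* Let $H$ attain $T=\operatorname{err}_\kappa(v)$, and put $\tau=\sqrt{\epsilon\delta T/\kappa}$. Call $i\in H$ *bad* if $|v_i-z_i|>\tau$, and call $i\in S\setminus H$ *bad* if $|v_i-z_i|>|v_i|$. Outside the bad coordinates, $v-z$ has squared norm at most $\kappa\tau^2+T=(1+\epsilon\delta)T$. So (7) holds if at most $\kappa/8$ coordinates are bad.

Let $i\in H$. In one table, $i$ shares a bucket with another member of $H$ with probability at most $\kappa/B$. The terms of (6) with $l\notin H$ have a sum with second moment $T/B$, and they vanish if $T=0$. By Chebyshev's inequality, a vote misses $v_i$ by more than $\tau$ with probability
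$$p\le\frac\kappa B+\frac{\kappa}{\epsilon\delta B}\le\frac{\delta}{1000}\ .$$
The estimate $z_i$ lies in some $I_t$. If $i$ is bad, at least $t$ of the first $10t$ votes therefore miss $v_i$ by more than $\tau$. Hence
$$\Pr[i\text{ is bad}]\le\sum_{t\ge1}\binom{10t}{t}p^t\le\sum_{t\ge1}(30p)^t\le60p\le\delta/16\ .$$

Now let $i\in S\setminus H$. If $v_i\in I_r$, then $z_i$ lies between $0$ and $v_i$, whether or not the scan stops early, and $i$ is not bad. By Lem. 2(a),
$$\Pr[i\text{ is bad}]\le2e^{-r/5}\le\delta\kappa/(16s)\ .$$

The expected number of bad coordinates is thus at most $\delta\kappa/8$, and Markov's inequality gives (7).

To test whether $0\in I_t$, keep running counts of the non-negative and the non-positive votes. Each step of the scan then takes $O(1)$ time, and a completed scan ends with a selection in $O(r)$ time. By Lem. 2(b), a light coordinate takes at most $1+\sum_t2e^{-t/5}=O(1)$ steps in expectation, and its estimate is non-zero with probability at most $2e^{-r/5}\le\kappa/s$. There are at most $2B$ other coordinates, each costing $O(r)$. Since $\kappa\le B$, both remaining claims follow. □

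Iterating the lemma gives the main result.

**Theorem 4.** *SRPSK has a confined solution with $O((k/\epsilon)\log(2s/k))$ rows and success probability at least $4/5$. Every column of $A$ has $O(\log 2k\log 2s)$ non-zeros, and $\mathcal R_S$ takes $O(s\log2k+(k/\epsilon)\log2k\log2s)$ time.*

*Proof.* For $j=0,\dots,J=\lfloor\log_8k\rfloor$, put $\kappa_j=k/8^j$ and $\delta_j=2^{-j}/16$. The corresponding parameters in Lem. 3 are
$$B_j=O(2^{-j}k/\epsilon),\qquad r_j=O(\log(2s/k)+j)=O(\log2s)\ .$$
Let $A$ consist of $10r_j$ tables of width $B_j$ for each $j$, all independent. It has $\sum_j10r_jB_j=O(L/\epsilon)$ rows and $\sum_j10r_j=O(\log2k\log2s)$ non-zeros per column.

Start from $\hat x=0$. In round $j$, use linearity to obtain the measurements of $v=x-\hat x$ under the tables of that round. Compute the estimate $z$ and add it to $\hat x$.

The vector $v$ depends only on earlier tables, so Lem. 3 applies conditionally on them. With probability at least $1-\sum_j\delta_j\ge7/8$, inequality (7) holds in every round. Since $\kappa_J/8<1$, we then have
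$$\|x-\hat x\|^2=\operatorname{err}_{\kappa_J/8}(x-\hat x)\le\prod_j(1+\epsilon\delta_j)\operatorname{err}_k(x)\le e^{\epsilon/8}\operatorname{err}_k(x)\le(1+\epsilon)\operatorname{err}_k(x)\ .$$

In every round, $\hat x$ has $O(\sum_jB_j)=O(k/\epsilon)$ non-zeros in expectation, so subtracting its measurements in round $j$ takes expected time $O(r_jk/\epsilon)$. Including the estimate, each of the $O(\log2k)$ rounds takes expected time $O(s+(k/\epsilon)\log2s)$. To make the bound hold in the worst case, stop and output $0$ once the time exceeds 16 times the total expected bound. The failure probability is at most $1/8+1/16<1/5$. □

## Appendix: The support condition

Nothing above depends on this appendix. A decoder that may write outside $S$ can offset its errors by recovering part of the noise, an effect also discussed in [12]. The same proofs determine how much this helps.

**Proposition 5.** *If the support of the output is unrestricted, the optimal number of rows for SRPSK is $\Theta(\min\{L/\epsilon,\sqrt{nL}\})$, for all $n,s,k,\epsilon$.*

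For example, $k=1$, $s=2$, $\epsilon=n^{-2/3}$ lies in the range of [4, Thm. 4]. Here $L/\epsilon=2n^{2/3}$, yet $O(\sqrt n)$ rows suffice. That theorem must therefore be read as a statement about confined solutions.

*Proof.* For the lower bound, repeat the proof of Thm. 1 with $D=4(m+1)+2\epsilon n$. Replace $g_S$ by the projection $g_V$ of $g$ onto the span $V$ of $w$ and the rows of $A$. Inequality (2) still holds, because $w\in V$. Condition on all the randomness except the independent Gaussian component $(I-P)g$. This fixes $V$, which exceeds the row space by at most one dimension. Hence $\mathbb E\|g_V\|^2\le\mathbb E\|Pg\|^2+1\le m+1$. The rest of the proof gives $m(\epsilon+(m+1)/n)=\Omega(L)$, as required.

For the upper bound, Thm. 4 gives $O(L/\epsilon)$ rows, so it remains to achieve $O(d)$ rows for $d=\lceil200\sqrt{nL}\rceil$. If $d\ge n$, measure every coordinate. Otherwise apply Thm. 4 with accuracy $\gamma=d/(2n)$, using $O(L/\gamma)=O(d)$ rows, to obtain $\hat x$. With $d$ more rows, measure $\Pi x$, where $\Pi$ projects onto an independent uniformly random $d$-dimensional subspace. Output $\hat x+\Pi(x-\hat x)$.

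For a fixed unit vector $y$, the variable $\|\Pi y\|^2$ has the $\mathrm{Beta}(d/2,(n-d)/2)$ distribution, with mean $2\gamma$ and variance at most $2d/n^2$. By Chebyshev's inequality, it falls below $\gamma$ with probability at most $8/d\le1/25$. So with probability at least $4/5-1/25>3/4$, the squared error is at most
$$(1-\gamma)\|x-\hat x\|^2\le(1-\gamma)(1+\gamma)\operatorname{err}_k(x)\le\operatorname{err}_k(x)\ .\qquad\square$$
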